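# Convex Bands With Exponentially Small Packing Density Can Have Optimal Sensor Arrangements With Polynomial Oversampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor arrangement is *optimal* for a frequency band if it attains the tight-frame lower bound on the mean-squared error (MSE). For a lattice arrangement, the oversampling needed is at least the reciprocal of the packing density of the band. We show that general arrangements can escape this restriction by an exponential factor, even for convex bands. In every sufficiently large dimension $d$, there is a symmetric convex band that has an exactly optimal, unweighted arrangement with oversampling polynomial in $d$. Yet every packing by translates of this band has density at most $2^{-0.49d}$, and at large bandwidth every lattice arrangement needs oversampling $2^{0.59d}$ merely to determine the field. Thus the equivalence between orthogonal sampling and tiling for convex bodies does not survive polynomial oversampling. The band is obtained from a ball by a probabilistic construction.**

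***Index Terms*—Bandlimited signals, Fuglede's conjecture, multidimensional sampling, nonuniform sampling, packing density, tight frames.**

## I. Introduction

When a bandlimited field is estimated from noisy point measurements, the error depends on where the sensors are placed. Deshpande, Sarma, and Goyal [1] showed that many arrangements other than lattices achieve the least possible MSE, among them superpositions of shifted grids. Their band is a box, for which a lattice already uses the fewest possible sensors. We ask how many sensors nonlattice arrangements can save when the band is a general convex body.

For lattices, the required number has been known since Petersen and Middleton [2]. Sampling replicates the band along the dual lattice, and the replicas must not overlap. The least oversampling, relative to the Nyquist–Landau rate [3], is therefore the reciprocal of the lattice packing density. Packing also governs arbitrary arrangements when there is no oversampling. Lev and Matolcsi [5] proved Fuglede's conjecture [4] for convex bodies: such a body has an orthogonal basis of exponentials exactly when its translates tile space.

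We show that this link breaks down once polynomial oversampling is allowed. In all sufficiently large dimensions we construct a convex band with an optimal arrangement of oversampling $d^{O(1)}$, although all translative packings of the band are exponentially sparse. The arrangement is a superposition of polynomially many shifted lattices. None of them determines the field, but their aliases cancel exactly. Exactness is the essential point, since a fixed relative loss in MSE can be achieved on every band with bounded oversampling [6, Prop. 2.1].

The closest earlier work is by Huang [6], who compares the least oversampling $\mathfrak r(K)$ of a weighted tight Fourier frame with the reciprocal $\mathfrak t(K)$ of the translative packing density. Both are bounded below through the Cohn–Elkies linear program [7]. For convex bodies in a fixed dimension they tend to one together, and Huang asks whether

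$$c_d(\mathfrak t(K)-1)\le \mathfrak r(K)-1\le C_d(\mathfrak t(K)-1)\tag{1}$$

with positive constants depending on $d$. Our result forces $c_d$, if it exists, to be exponentially small. For the ball, tight frames need exponential oversampling [8], and lattices are optimal in dimensions 8 and 24 [9]. Without convexity, it is known that orthogonal sampling does not imply tiling [10] and that lattices can be arbitrarily wasteful [11]. Tight sampling on unions of shifted lattices was studied by Weber [12]. We know of no earlier convex body for which $\mathfrak r(K)<\mathfrak t(K)$ has been proved.

Section II states the estimation problem, and Section III collects the known results that we use. Section IV contains the construction and its consequences.

## II. Problem Formulation

A *band* is an origin-symmetric convex body $K\subset\mathbb R^d$. For an integer bandwidth $M$, let

$$\Omega=\mathbb Z^d\cap\operatorname{int}(MK),\qquad D=\#\Omega .$$

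Write $\chi(u)=\exp(2\pi\sqrt{-1}\,u)$. The unknown field on the torus $\mathbb R^d/\mathbb Z^d$ is

$$f(x)=D^{-1/2}\sum_{\omega\in\Omega}c_\omega\,\chi(\omega\cdot x).$$

An *arrangement* $X$ is a set of $N$ distinct points of the torus, and its *oversampling* is $N/D$. It is a *lattice arrangement* if it is a translate of a finite subgroup.

The sensors observe $f$ in uncorrelated zero-mean noise of variance $\sigma^2$. The $N\times D$ observation matrix $\mathbf V$ has entries $D^{-1/2}\chi(\omega\cdot x)$. We say that $X$ *determines the field* if $\mathbf V$ has rank $D$. The least-squares estimate then has error per coefficient

$$\operatorname{MSE}(X)=(\sigma^2/D)\operatorname{trace}(\mathbf V^*\mathbf V)^{-1}.$$

We call $X$ *optimal* if $\operatorname{MSE}(X)=\sigma^2D/N$. The problem is to find optimal arrangements with small oversampling.

## III. Frame and Packing Review

**Theorem 1** ([1], [13]): Every arrangement that determines the field has $\operatorname{MSE}(X)\ge\sigma^2D/N$. Equality holds if and only if the rows of $\mathbf V$ form a tight frame, that is,

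$$\sum_{x\in X}\chi((\omega-\omega')\cdot x)=0\quad\text{for all distinct }\omega,\omega'\in\Omega.\tag{2}$$

In the continuous setting, a set $\Lambda\subset\mathbb R^d$ is *tight for* $K$ if $\sum_{x\in\Lambda}|\hat\psi(x)|^2$ is a fixed positive multiple of $\|\psi\|_2^2$ for all $\psi\in L^2(K)$.

Let $\delta_T(K)$ be the supremum of the upper densities of packings by translates of $K$, measured in large cubes. Let $\delta_L(K)$ be the corresponding supremum over lattice packings. Write $B(\rho)$ for the closed ball of radius $\rho$ about the origin, and $\Delta_d=\delta_T(B(1))$. We use four standard facts.

1) *Sphere packing* [14]: $\Delta_d\le2^{-0.599d+o(d)}$.

2) *Mean values* [15], [16]: Let $1\le q<d$, and let $L$ be a Haar-random lattice of determinant one. The expected number of linearly independent $q$-tuples from $L$ in a Borel subset of $(\mathbb R^d)^q$ is the volume of that subset.

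3) *Sign patterns* [17, Thm. 6.2.1]: If $\nu\ge q\ge2$, then $\nu$ real polynomials of degree at most two in $q$ variables have at most $(100\nu)^q$ sign patterns in $\{-,0,+\}^\nu$.

4) *Short bases* [18, Ch. V]: A lattice of rank $q$ containing $q$ independent vectors of length at most $R$ has a basis of vectors of length at most $qR$.

## IV. Superposed Lattices and Optimal MSE

**Theorem 2:** For every $0<\eta<1/2$ there is a constant $C$ such that the following holds for all sufficiently large $d$. There are a band $K\subset\mathbb R^d$ and a union $\Lambda$ of at most $d^C$ cosets of one lattice such that

a) $\Lambda$ is tight for $K$ and has density at most $d^C\operatorname{vol}K$;

b) $\delta_T(K)\le2^{-(1/2-\eta)d}$;

c) $\delta_L(K)\le2^{\eta d}\Delta_d$.

The band is a Euclidean ball with finitely many caps removed. Together, the caps occupy at most a fraction $1/d$ of the ball.

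The aliases of $\Lambda$ will lie in a lattice $L$. Random shifts cancel some of them, and $K$ is cut out by the bisectors of those that survive. We show that every dense point set contains a configuration with many more usable differences than degrees of freedom. Each of these differences has a fresh chance of making two translates of $K$ overlap. A union bound then excludes all dense packings at once.

Fix $0<\epsilon\le1/100$. Throughout the proof, $d$ is sufficiently large in terms of $\epsilon$, and logarithms are natural. Define $r$, $r_0$, and $R$ by

$$\operatorname{vol}B(r)=1,\qquad\operatorname{vol}B(r_0)=1/d,\qquad R=2(1-\epsilon)r.$$

Thus $R/2<r_0<r$. A vector $w$ is *short* if $0<|w|\le R$.

### A. The Lattice of Aliases

We need a lattice that is list decodable with bounded list size. Such lattices were studied in [19]; we prove the version required here.

**Lemma 3:** There are an integer $\ell=\ell(\epsilon)$ and a lattice $L$ of determinant one, with Voronoi cell $W$, such that

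i) every nonzero vector of $L$ is longer than $R/2$;

ii) every closed ball of radius $R/2$ contains at most $\ell$ points of $L$;

iii) $\operatorname{vol}(B(r_0)\setminus W)\le d^{-1}\operatorname{vol}B(r_0)$.

*Proof:* Choose $L$ at random and use Fact 2. Property i) fails with probability at most $(1-\epsilon)^d$.

A point $z$ lies outside $W$ only if $z+B(|z|)$ contains a nonzero lattice vector. This has probability at most $(|z|/r)^d$, whose average over $B(r_0)$ is $1/(2d)$. Hence iii) fails with probability at most $1/2$.

Choose an integer $q$ with $(2/\epsilon)(1-\epsilon/2)^{q+1}<1$. Suppose that $0,v_1,\dots,v_q$ lie in a ball of radius $R/2$. The points within distance $(1-\epsilon/2)r$ of all of them then fill a volume of at least $(\epsilon/2)^d$. By Fubini's theorem, the set of such tuples has volume at most

$$(2/\epsilon)^d(1-\epsilon/2)^{(q+1)d}=o(1).$$

So with probability $1-o(1)$, the lattice points in every ball of radius $R/2$ span an affine space of dimension less than $q$. Given i), a volume comparison in that space bounds their number by $\ell=3^q$. ■

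Fix this lattice, and let $S$ be its set of short vectors. By i), $\#S\le5^d$ and $S\cap2L=\emptyset$. By ii), each class of $L/2L$ contains at most $\ell$ vectors of $S$.

The *blockers* of a short vector $w\in\mathbb R^d$ are the elements of

$$Q(w)=\{v\in L\setminus\{0\}:v\cdot w\ge|v|^2\}.$$

They lie in the ball with diameter $[0,w]$. Therefore

$$Q(w)\subset S,\qquad\#Q(w)\le\ell,\qquad Q(-w)=-Q(w).\tag{3}$$

### B. Short Differences in Dense Sets

The next two lemmas show that a small collection of vectors cannot block all the short differences of a dense set.

**Lemma 4:** Let $\gamma_1=\epsilon^2/64$, and let $\Gamma$ be a lattice with

$$\frac1{\det\Gamma}>2\Delta_d\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^d.\tag{4}$$

For every $E\subset S$ with $\#E\le e^{\gamma_1d}$, there is a short $w\in\Gamma$ with $Q(w)\cap E=\emptyset$.

*Proof:* Let

$$U=\{z\in B(R/\epsilon):|z\cdot v|\le R|v|/4\text{ for all }v\in E\}.$$

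Each of the $2\#E$ removed caps has relative volume at most $(1-\epsilon^2/16)^{d/2}$. Thus $\operatorname{vol}U\ge\frac12\operatorname{vol}B(R/\epsilon)$. By averaging, some translate of $\Gamma$ meets $U$ in a set $P$ with $\#P\ge\operatorname{vol}U/\det\Gamma$.

Every $w\in P-P$ satisfies $v\cdot w\le R|v|/2<|v|^2$ for $v\in E$. It suffices to show that some such $w$ is short.

Suppose not. We build a sphere packing by Matérn thinning. On a large cubical torus of volume $T$, take independent uniform translates $P_1,P_2,\dots$ of $P$. Retain a point of $P_i$ if it is farther than $R$ from all earlier translates. With $b=\operatorname{vol}B(R/\epsilon+R)$, this has probability at least $(1-b/T)^{i-1}$. The expected number of retained points is at least $\#P\,T/b$, and their mutual distances exceed $R$. Consequently,

$$\Delta_d\ge\frac{\#P\operatorname{vol}B(R/2)}b\ge\frac1{2\det\Gamma}\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^d,$$

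contrary to (4). ■

For an arbitrary set, we need many short differences among a few points. We obtain them by sampling from the posterior distribution of an auxiliary estimation problem. The factor $\sqrt2$ below is the one in Blichfeldt's packing bound [20]. The use of a weak additional observation is a Gaussian form of the pinning argument [21].

**Lemma 5:** There is $\gamma_2=\gamma_2(\epsilon)>0$ with the following property. Let $Y\subset\mathbb R^d$ be finite and nonempty, with

$$\#Y\ge\big(\sqrt2(1-5\epsilon)\big)^{-d}\operatorname{vol}(Y+B(2r)).\tag{5}$$

For each probability distribution $\mu$ on $Y$ and each $x\in Y$, let $E(\mu,x)\subset S$ have at most $e^{\gamma_2d}$ elements and depend measurably on $\mu$. Then there is a $\mu$ for which independent samples $x,y\sim\mu$ satisfy

$$y-x\text{ is short},\qquad Q(y-x)\cap E(\mu,x)=Q(x-y)\cap E(\mu,y)=\emptyset\tag{6}$$

with probability at least $\epsilon/2$.

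*Proof:* Put

$$q=\Big\lceil\frac{10^5\ell}\epsilon\Big\rceil,\qquad\gamma_2=\frac\epsilon{10q^2},\qquad\tau_0=\frac d{2(1-2\epsilon)^2r^2},\qquad\kappa=\frac{\epsilon d}{qr^2}.$$

Let $y$ be uniform on $Y$, and let $G$ be an independent standard Gaussian vector. Write $\operatorname{mmse}(\tau)$ for the least mean-squared error in estimating $y$ from $y+\tau^{-1/2}G$. It is nonincreasing and at most $d/\tau$.

Since $\operatorname{mmse}(\tau_0)\le2r^2$, some $\tau=\tau_0+i\kappa$ with $0\le i<q$ satisfies

$$\operatorname{mmse}(\tau)-\operatorname{mmse}(\tau+\kappa)\le2r^2/q.\tag{7}$$

Set $s=\tau^{-1/2}$ and $z=y+sG$. The range of $\tau$ gives

$$\sqrt2(1-3\epsilon)r\le s\sqrt d\le\sqrt2(1-2\epsilon)r.\tag{8}$$

Let $\varphi$ be the density of $sG$, and put $\Phi(z)=\sum_{y'\in Y}\varphi(z-y')$. The posterior distribution is $\mu_z(y)=\varphi(z-y)/\Phi(z)$. Denote its mean by $\hat y$ and its covariance by $\Sigma$; both are functions of $z$. Given $z$, draw $x$ from $\mu_z$ independently of $y$. All $o(1)$ terms below are uniform in $Y$.

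*Step 1: The difference is often short.* By (8),

$$\mathbb E|y-x|^2=2\operatorname{mmse}(\tau)\le2s^2d\le(1-\epsilon)R^2.$$

Thus $|y-x|\le R$ with probability at least $\epsilon$.

Put $r_1=\sqrt2(1-4\epsilon)r$. With probability $1-o(1)$ we have $r_1\le|z-y|\le2r$. In that range $\varphi(z-y)\le1/\operatorname{vol}B(r_1)$, because $\varphi$ is radially decreasing with integral one. By (5),

$$\begin{aligned}\Pr(x=y)&\le o(1)+\frac1{\#Y}\sum_{y\in Y}\int_{r_1\le|z-y|\le2r}\varphi(z-y)\mu_z(y)\,dz\\&\le o(1)+\frac{\operatorname{vol}(Y+B(2r))}{\#Y\operatorname{vol}B(r_1)}=o(1).\end{aligned}$$

So $y-x$ is short with probability at least $\epsilon-o(1)$.

*Step 2: The estimation error is small in prescribed directions.* Consider at most $e^{\gamma_2d}$ unit vectors $u$, chosen measurably from $(x,z)$. Let $\|w\|=\max_u|u\cdot w|$, with value zero if there are none. We claim that

$$\mathbb E\|y-\hat y\|^2\le8r^2/q.\tag{9}$$

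Take a further observation $z'=y+\kappa^{-1/2}G'$, where $G'$ is a new independent standard Gaussian vector. Let

$$\tilde y=\mathbb E[y\mid z,z']=\mathbb E[y\mid x,z,z'].$$

The two observations are equivalent to one of precision $\tau+\kappa$. Orthogonality and (7) therefore give $\mathbb E|\tilde y-\hat y|^2\le2r^2/q$.

Since $\mathbb E\exp((u\cdot G')^2/4)=\sqrt2$, Jensen's inequality gives

$$\mathbb E\|G'\|^2\le4\log(\sqrt2\,e^{\gamma_2d})\le5\gamma_2d.$$

Also $y-\tilde y=\kappa^{-1/2}(\mathbb E[G'\mid x,z,z']-G')$. The seminorm is determined by $(x,z)$, so the conditional Jensen inequality yields

$$\mathbb E\|y-\tilde y\|^2\le20\gamma_2d/\kappa=2r^2/q.$$

The triangle inequality proves (9). Applying (9) to a leading eigenvector of $\Sigma$ also gives $\mathbb E\|\Sigma\|_{\rm op}\le8r^2/q$.

*Step 3: A score identity.* Given $(x,y)$, the density $p$ of $z$ is proportional to $\varphi(z-x)\varphi(z-y)/\Phi(z)$. Put $\zeta=x+y-z-\hat y$. From $\nabla\log\Phi=(\hat y-z)/s^2$ and $\nabla\hat y=\Sigma/s^2$, we obtain

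$$\nabla\log p=\zeta/s^2,\qquad-\nabla^2\log p=s^{-2}\mathbf I+s^{-4}\Sigma.$$

The density $p$ has Gaussian decay, and $\hat y$ and $\Sigma$ are bounded. For every unit vector $u$ determined by $(x,y)$, integration by parts gives

$$\mathbb E[(u\cdot\zeta)^2\mid x,y]=s^2+\mathbb E[u^{\mathsf T}\Sigma u\mid x,y].$$

Sum this over the blockers of $y-x$. By (3) and $s^2\le2r^2/d$,

$$\mathbb E\Big[\mathbf 1_{\{y-x\text{ short}\}}\sum_{v\in Q(y-x)}\frac{(v\cdot\zeta)^2}{|v|^2}\Big]\le\frac{9\ell r^2}q.\tag{10}$$

*Step 4: Prescribed blockers are unlikely.* Suppose that $y-x$ is short and $v\in Q(y-x)\cap E(\mu_z,x)$. With $u=v/|v|$, we have $u\cdot(y-x)\ge|v|>r/2$. The identity

$$y-x=(y-z)+(y-\hat y)-\zeta$$

leaves three cases.

- *Case 1*: $|u\cdot(y-\hat y)|\ge r/16$. By (9), this occurs for some $v\in E(\mu_z,x)$ with probability at most $2048/q$.
- *Case 2*: $|u\cdot\zeta|\ge r/16$. By (10), this occurs for some blocker with probability at most $2304\ell/q$.
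- *Case 3*: $u\cdot(y-z)>\frac34|v|$. Then $\frac23(y-z)\notin W$. This Gaussian vector is rotation invariant, and by (8) it has length at most $0.96r$ with probability $1-o(1)$. The fraction of a centered sphere lying outside $W$ is nondecreasing in its radius. Comparison with the shell $B(r_0)\setminus B(0.96r)$, using Lemma 3 iii), bounds this fraction by $2/d$ for radii up to $0.96r$. The case therefore has probability $o(1)$.

The total is at most $\epsilon/20+o(1)$. The same holds with $x$ and $y$ exchanged. By Step 1, (6) holds for $\mu=\mu_z$ with overall probability at least $\epsilon/2$. Conditioning on a suitable $z$ completes the proof. ■

### C. Random Shifts and Alias Cancellation

Let $\gamma=\min(\gamma_1,\gamma_2)$, and set

$$k=\Big\lceil\frac{6(2\ell+13)\log d}\gamma\Big\rceil,\quad a=\Big\lceil\frac{4d}k\Big\rceil,\quad m=4d^22^k,\quad n=d^{\ell+4},\quad t=d^{2\ell+7}.$$

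Let $L^*$ be the dual lattice. Use dual bases to identify $L/2L$ and $\frac12L^*/L^*$ with $\mathbb F_2^d$. Then $\chi(v\cdot h)=(-1)^{\bar v\cdot h}$, where $\bar v$ is the class of $v\in L$.

**Lemma 6:** There are $k$-dimensional subspaces $H_1,\dots,H_m$ of $\mathbb F_2^d$ such that the index sets $I(\xi)=\{i:\xi\perp H_i\}$ satisfy

$$2d^2\le\#I(\xi)\le8d^2,\qquad\#(I(\xi)\cap I(\xi'))<a\tag{11}$$

for all distinct nonzero $\xi,\xi'$.

*Proof:* Span each $H_i$ by $k$ independent uniform vectors. Some dimension is deficient with probability at most $m2^{k-d}=o(1)$.

For nonzero $\xi$, the number $\#I(\xi)$ is binomial with mean $4d^2$. By Chernoff's bound, the first condition fails for some $\xi$ with probability at most $2^{d+1}e^{-d^2/2}$.

Distinct nonzero binary vectors are linearly independent. A given pair therefore violates the second condition with probability at most $(m4^{-k})^a\le2^{-0.6ka}\le2^{-2.4d}$. There are fewer than $4^d$ pairs. ■

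Fix these subspaces, and write $I(v)=I(\bar v)$. For a set $J$ of indices, define

$$E(J)=\{v\in S:\#(I(v)\cap J)\ge a\}.$$

By (11), any $a$ indices belong to at most one nonzero class. Since $a\le5d/k$,

$$\#E(J)\le\ell(\#J)^a\le e^{\gamma d}\qquad\text{whenever }\#J\le d^{2\ell+13}.\tag{12}$$

For short $w$, put $J(w)=\bigcup_{v\in Q(w)}I(v)$. For other $w$, put $J(w)=\emptyset$. Then $J(-w)=J(w)$ and $\#J(w)\le8\ell d^2$.

A sequence of short vectors $w_1,\dots,w_t$ is *spread* if, for every $j$ and every $v\in Q(w_j)$, fewer than $2a$ elements of $I(v)$ lie in $J(w_1)\cup\dots\cup J(w_{j-1})$. This property depends only on the sets $Q(w_j)$.

**Lemma 7:** Every lattice satisfying (4) contains a spread sequence of length $t$. Every nonempty finite set satisfying (5) contains points $x_1,\dots,x_n$, possibly repeated, whose differences include such a sequence.

*Proof:* For a lattice, choose the vectors successively by Lemma 4, taking $E=E(J(w_1)\cup\dots\cup J(w_{j-1}))$. Bound (12) applies because $8\ell d^2t\le d^{2\ell+13}$.

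For a finite set $Y$, put $\theta=1/(16\ell d^2n^2)$. Given a distribution $\mu$ on $Y$, define

$$J_x=\Big\{i:\Pr_{y\sim\mu}(i\in J(y-x))\ge\theta\Big\},\qquad J_*=\Big\{i:\Pr_{x,y\sim\mu}(i\in J(y-x))\ge\theta\Big\}.$$

Each has at most $8\ell d^2/\theta=128\ell^2d^{2\ell+12}$ elements. By (12), Lemma 5 applies with $E(\mu,x)=E(J_*\cup J_x)$. Draw $x_1,\dots,x_n$ independently from the resulting $\mu$.

Consider one of the $\binom n2$ pairs, and condition on its values $x,y$. Call an index of $J(y-x)$ *light* if it lies outside $J_*\cup J_x\cup J_y$. A light index occurs in the set $J(\cdot)$ of any other specified pair with probability less than $\theta$. This holds whether or not the two pairs share a sample. Hence, with conditional probability at least $1-8\ell d^2n^2\theta=1/2$, no light index occurs in another pair.

Retain the pair if this happens and (6) holds. The expected number of retained pairs is at least $\frac\epsilon4\binom n2\ge t$. By (6) and $I(-v)=I(v)$, each blocker of a retained pair has fewer than $2a$ indices that are not light. The differences of any $t$ retained pairs therefore form a spread sequence. ■

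Now choose independent uniform shifts $\alpha_i,\beta_i\in\mathbb F_2^d$ for $1\le i\le m$. Let $A\subset\frac12L^*/L^*$ be the union of the $2m$ cosets $H_i+\alpha_i$ and $H_i+\beta_i$, initially counted with multiplicity. The amplitude of the alias at $v\in L$ is

$$F(v)=\sum_{h\in A}\chi(v\cdot h)=2^k\sum_{i\in I(v)}\big((-1)^{\bar v\cdot\alpha_i}+(-1)^{\bar v\cdot\beta_i}\big).\tag{13}$$

Call a short vector $w$ *free* if $F(v)=0$ for all $v\in Q(w)$.

**Lemma 8:** A fixed spread sequence of length $t$ contains no free vector with probability at most $\exp(-23^{-\ell}d^{\ell+7})$.

*Proof:* Fix $j$ and a class $\xi$ represented in $Q(w_j)$. Call $i\in I(\xi)$ *private* if it belongs neither to an earlier $J(w_{j'})$ nor to $I(\xi')$ for another class $\xi'$ represented in $Q(w_j)$. At most $(\ell+1)a\le d$ indices of $\xi$ are not private. The number $\nu$ of its private indices thus lies in $[d^2,8d^2]$.

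Condition on all shifts whose indices are private to none of these classes. This determines which of $w_1,\dots,w_{j-1}$ are free. By (13), the value of $2^{-k}F$ on $\xi$ is a sum of $2\nu$ independent uniform signs and a fixed even integer $2b$, where $|b|\le d$. It vanishes with probability

$$4^{-\nu}\binom{2\nu}{\nu+|b|}\ge\frac1{2\sqrt\nu}\Big(1-\frac{|b|}\nu\Big)^{|b|}\ge\frac1{23d}.$$

Different classes have disjoint private indices, so these events are conditionally independent. Thus $w_j$ is free with probability at least $(23d)^{-\ell}$, whatever happened to its predecessors. The probability of $t$ failures is at most $\exp(-(23d)^{-\ell}t)$. ■

### D. Construction of the Band

*Proof of Theorem 2:* We first choose shifts that work for all configurations simultaneously. Consider two families of vectors, each depending linearly on real parameters.

- *Family 1*: the differences $x_j-x_{j'}$, with parameters $x_1,\dots,x_n\in\mathbb R^d$.
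- *Family 2*: the sums $\sum_{i=1}^dc_ib_i$ over all integers $|c_i|\le d^{2d}$, with parameters $b_1,\dots,b_d\in\mathbb R^d$.

For every member $w$ of a family, record the signs of

$$|w|^2,\qquad|w|^2-R^2,\qquad v\cdot w-|v|^2\quad(v\in S).$$

The resulting pattern determines which members are short and what their blockers are. By Fact 3 and $\#S\le5^d$, Family 1 has at most $\exp(2nd^2)=\exp(2d^{\ell+6})$ patterns. Family 2 has at most $\exp(d^5)$ patterns.

For each pattern that admits a spread sequence of length $t$, select one such sequence of members. The selection is made before the shifts are drawn. Whether a member is free depends only on the pattern and the shifts. By Lemma 8 and a union bound, the following holds with probability $1-o(1)$:

$(*)$ *For all parameter values, if either family contains a spread sequence of length $t$, then that family contains a free vector.*

Two of the $2m$ cosets intersect with probability at most $4^k2^{-d}$. Since $m$ and $2^k$ are polynomial in $d$, all the cosets are disjoint with probability $1-o(1)$. Fix shifts with both properties, and define

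$$\Lambda=A+L^*,\qquad K=\{\xi\in B(r_0):2v\cdot\xi\le|v|^2\text{ for all }v\in L\text{ with }F(v)\ne0\}.$$

Only finitely many of these inequalities cut the ball. The body $K$ is convex, and it is symmetric because $F$ is even. By Lemma 3,

$$K\supset W\cap B(r_0)\supset B(R/4),\qquad(1-1/d)/d\le\operatorname{vol}K\le1/d.$$

*Part a).* If $v\ne0$ and $F(v)\ne0$, then $v/2$ lies on one of the defining hyperplanes. Therefore

$$F(v)=0\quad\text{for all nonzero }v\in L\cap\operatorname{int}(2K).\tag{14}$$

Let $\psi$ be smooth with compact support in $\operatorname{int}K$. Its autocorrelation $\psi*\tilde\psi$, where $\tilde\psi(\xi)=\overline{\psi(-\xi)}$, is supported in $\operatorname{int}(2K)$. Poisson summation and (14) give

$$\sum_{x\in\Lambda}|\hat\psi(x)|^2=\sum_{v\in L}F(v)(\psi*\tilde\psi)(v)=\#A\,\|\psi\|_2^2.$$

The identity extends to $L^2(K)$ by density. The set $\Lambda$ has density $\#A=8d^24^k$, which is at most $d^C\operatorname{vol}K$ for some $C=C(\epsilon)$.

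*Part b).* Suppose that $w$ is free. Then $|w/2|<r_0$, and $v\cdot w<|v|^2$ for every nonzero $v$ with $F(v)\ne0$. Hence $w/2\in\operatorname{int}K$, and the interiors of $K$ and $K+w$ meet. No difference of centers in a packing can therefore be free.

If the centers of a packing had upper density greater than $(\sqrt2(1-5\epsilon))^{-d}$, their intersection with some large cube would satisfy (5). Lemma 7 and $(*)$ for Family 1 would then give a free difference. Thus

$$\delta_T(K)\le2^{-d/2}(1-5\epsilon)^{-d}.\tag{15}$$

*Part c).* Suppose that a lattice $\Gamma$ packs $K$ and satisfies (4). By Lemma 7, it contains a spread sequence of length $t$. Let $\Gamma'$ be the lattice generated by its short vectors, and let $q$ be the rank of $\Gamma'$. By Fact 4, $\Gamma'$ has a basis $b_1,\dots,b_q$ of vectors of length at most $dR$.

The lattice $\Gamma'$ packs balls of radius $R/4$ in its span, so its covolume there is at least $(R/(2\sqrt d))^q$. By Cramer's rule and Hadamard's inequality, the coefficients of every short vector of $\Gamma$ in this basis have absolute value at most $(2d^{3/2})^q\le d^{2d}$.

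Set $b_i=0$ for $i>q$. Family 2 now lies in $\Gamma$ and contains the spread sequence. By $(*)$ it contains a free vector, a contradiction. Since $\operatorname{vol}K\le1/2$,

$$\delta_L(K)\le\Delta_d\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^d.\tag{16}$$

Taking $\epsilon$ small in terms of $\eta$ turns (15) and (16) into b) and c). ■

### E. Consequences

We now return to the estimation problem of Section II.

**Corollary 9:** There is an absolute constant $C$ such that, for every sufficiently large $d$, some band $K\subset\mathbb R^d$ with $\delta_T(K)\le2^{-0.49d}$ has the following properties for all sufficiently large $M$.

i) There is an optimal arrangement with $N\le d^CD$.

ii) Every lattice arrangement that determines the field has $N\ge2^{0.59d}D$.

*Proof:* Take $\eta=0.005$ in the construction above. Change frequency coordinates linearly so that $L=\mathbb Z^d$, and make the dual change in space. Volumes, packing densities, and (14) are unaffected. As $M\to\infty$, we have $D=(1+o(1))M^d\operatorname{vol}K$.

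Let $X=(M^{-1}\Lambda)/\mathbb Z^d$, which has $M^d\#A$ points. For $w\in\mathbb Z^d$, the sum $\sum_{x\in X}\chi(w\cdot x)$ equals $M^dF(w/M)$ if $w\in M\mathbb Z^d$, and zero otherwise. So (14) implies (2). This proves i), after increasing $C$.

A lattice arrangement of $N$ sensors is a translate of $\Gamma^*/\mathbb Z^d$, where $\Gamma\subset\mathbb Z^d$ has index $N$. Frequencies that are congruent modulo $\Gamma$ give proportional columns of $\mathbf V$.

Choose $M_0$ with $[-\frac12,\frac12]^d\subset M_0K$. Every integer vector $w\in\operatorname{int}(2(M-M_0)K)$ is the difference of $\lceil w/2\rceil$ and $-\lfloor w/2\rfloor$, both of which lie in $\Omega$. If the arrangement determines the field, then $\Gamma$ must pack $(M-M_0)K$. Hence

$$N\ge(M-M_0)^d\operatorname{vol}K/\delta_L(K).$$

Theorem 2 c) and Fact 1 give ii). ■

The arrangement in i) superposes $2m$ lattice arrangements. In the superpositions of [1], each constituent is already optimal. Here, by ii), no constituent even determines the field.

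The Cohn–Elkies upper bound [7] on $\delta_T(K)$ is $\operatorname{LP}(K)=\inf\operatorname{vol}(K)\,\psi(0)/\hat\psi(0)$. The infimum is over real even Schwartz functions with $\hat\psi\ge0$, $\hat\psi(0)>0$, and $\psi\le0$ outside $\operatorname{int}(2K)$.

**Corollary 10:** The bands of Theorem 2 have $\operatorname{LP}(K)\ge d^{-C}$, although $\delta_T(K)\le2^{-(1/2-\eta)d}$. Moreover, if the left inequality of (1) holds for all convex bodies, then $c_d\le2^{-(1/2-o(1))d}$.

*Proof:* For an admissible $\psi$, (14) and Poisson summation give

$$(\#A)^2\psi(0)\ge\sum_{v\in L}F(v)^2\psi(v)=\sum_{h,h'\in A}\sum_{x\in L^*}\hat\psi(x+h-h')\ge\#A\,\hat\psi(0).$$

Thus $\operatorname{LP}(K)\ge\operatorname{vol}K/\#A\ge d^{-C}$. The second claim follows from $\mathfrak r(K)\le d^C$ and $\mathfrak t(K)\ge2^{(1/2-\eta)d}$, since $\eta$ is arbitrary. ■

### F. Open Questions

The question left open in [1], whether a box has an optimal arrangement for every $N\ge D$, is answered by a standard rank-1 lattice (see [22]). Suppose that the box has $n_i$ frequencies along axis $i$. Take the $N$ multiples of $N^{-1}(1,n_1,n_1n_2,\dots,n_1\cdots n_{d-1})$. The integers $\omega_1+n_1\omega_2+\cdots$ take $D$ consecutive values, so they are distinct modulo $N$ and (2) holds.

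For general convex bands, three questions remain.

1) Can the polynomial oversampling in Theorem 2 be replaced by a constant while the packing density still tends to zero?

2) Does the bound in c) hold for all translative packings of a suitable band satisfying a)?

3) What is the least dimension in which a convex body has $\mathfrak r(K)<\mathfrak t(K)$? Our proof needs a very large dimension, and it does not decide whether (1) holds for a fixed $d$.

## V. Conclusions

For a convex band, packing determines the cost of lattice sampling and decides whether optimal sampling is possible without oversampling. It does not determine the cost of optimal sampling in general. In high dimensions there are convex bands whose translative packings are all exponentially sparse, but on which a superposition of shifted lattices attains the minimum MSE with polynomial oversampling.
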